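# Covariate significance tests given a functional covariate: the boundary of $n^{-1/2}$ detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel significance test of Diz-Castro, Febrero-Bande and González-Manteiga detects local alternatives of order $n^{-1/2}$ when the covariate retained under the null hypothesis is finite-dimensional. We treat the Hilbert space-valued case, which they leave open. We construct a test that uses only pairwise distances, derive its null and local limit distributions, and prove the consistency of a multiplier bootstrap. The results hold under an explicit condition on the spectral decay of the covariate and the Gevrey orders of two regression functions. Apart from boundary cases, no test attains the rate $n^{-1/2}$ when this condition fails. For a covariate with a known Gaussian law we also find the minimax detection exponent. In that case a regression function that cannot be estimated at any polynomial rate can still improve the testing rate by a power of $n$.

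## 1. Introduction

Regression models often have curves among their predictors. Before adding another variable to such a model, one would like to know whether it says anything about the mean response that the curves do not already say. This is difficult without a parametric model, because the effect of the curves must be removed and nonparametric estimation in infinite dimensions is slow.

Let $Y\in\mathcal Y$ and $Z=(X,W)\in\mathcal X\times\mathcal W$ take values in separable Hilbert spaces, and put $m(X)=\mathbb E[Y|X]$. We consider
$$\mathcal H_0:\ \mathbb E[Y|Z]=m(X)\ \text{a.s.}\qquad\text{vs.}\qquad \mathcal H_1:\ \mathbb P(\mathbb E[Y|Z]\ne m(X))>0.\tag{1.1}$$

For vector covariates, classical tests include those of Fan and Li (1996) and Delgado and González-Manteiga (2001). Diz-Castro et al. (2025) allow functional $Y$ and $W$. Their Theorems 1–4 give a weighted chi-squared null limit, power against $n^{-1/2}$ alternatives and bootstrap consistency, for $X\in\mathbb R^d$ with a smooth density. They handle functional $X$ under independence of $X$ and $W$, and list the general case as further research. The later tests of Song and Yuan (2026) and Lee and Zhang (2026) also condition on a vector.

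Other conditional tests rest on rate assumptions for nuisance estimators (Shah and Peters, 2020; Escanciano, 2026). With functional conditioning variables, the available guarantees use linear models (Lundborg et al., 2022), regularity relative to a reproducing kernel (Tang and Li, 2026) or compositional structure (Zhang et al., 2026). Finite differentiability yields no polynomial estimation rate (Mas, 2012). Jirak et al. (2025) obtain one when all derivatives are uniformly bounded and the spectrum decays exponentially. To our knowledge, none of this work determines when (1.1) can be tested at the rate $n^{-1/2}$.

Our main contribution is to find that boundary and a test that reaches it. Suppose that the spectrum of $X$ decays like $j^{-a}$, and let $\theta^*=(a+1)/2$. Two functions matter: $m$ and the conditional kernel mean of $Z$ given $X$. Let $\theta_-\le\theta_+$ be their Gevrey orders, where a smaller order means a smoother function. Apart from cases of equality, $n^{-1/2}$ alternatives can be detected exactly in the following situations.

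| Orders | General law of $X$ | Known Gaussian law of $X$ |
|---|---|---|
| $\theta_+<\theta^*$ | $a>3/2$ | $a>3/2$ |
| $\theta_-<\theta^*<\theta_+$ | $a>2$ | $(a-1)\left(1+\min\left\{1,\frac{\theta^*-\theta_-}{\theta_+-\theta^*}\right\}\right)>1$ |
| $\theta^*<\theta_-$ | never | never |

A single test covers the middle column, without knowledge of $a$, of the orders or of a basis. The second row shows that the answer is not determined by the smoothness of each function separately.

Section 2 defines the statistic, Section 3 gives its asymptotic behavior and the lower bound, and Section 4 treats calibration. Section 5 concerns Gaussian covariates and Section 6 concludes. The proofs are in the supplementary material.

## 2. Theoretical background

### 2.1. The kernel measure of conditional mean dependence

Let $c$ be a positive definite kernel on $\mathcal X\times\mathcal W$ with reproducing kernel Hilbert space (RKHS) $\mathcal C$. Put
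$$\phi(z)=c(z,\cdot),\qquad b(x)=\mathbb E[\phi(Z)|X=x],\qquad V=\phi(Z)-b(X).$$
We write the model as
$$Y=m(X)+\rho\,\tilde g(Z)+\mathcal E,\qquad \mathbb E[\tilde g(Z)|X]=0,\quad \mathbb E[\mathcal E|Z]=0,\quad 0\le\rho\le1.\tag{2.1}$$
The null hypothesis corresponds to $\rho=0$. Let $\Delta=\mathbb E[\phi(Z)\otimes\tilde g(Z)]=\mathbb E[V\otimes\tilde g(Z)]\in\mathcal C\otimes\mathcal Y$. The dependence measure of Diz-Castro et al. (2025) is
$$\mathrm{KCMD}(Y-m(X)|Z)=\rho^2\|\Delta\|^2.$$
For a bounded characteristic kernel it vanishes only under $\mathcal H_0$.

### 2.2. A projection estimator of the KCMD

Let $(Z_i,Y_i)_{i\le n}$ be an i.i.d. sample. Set $J=\log n$ and $K_h(x,x')=\exp(-\|x-x'\|^2/(2h^2))$.

For each $h\in\{2^{-1},\dots,2^{-\lfloor J\rfloor}\}$, take the $\lfloor n/J^2\rfloor$ leading eigenvectors of the matrix $[K_h(X_i,X_j)]$, breaking ties by a fixed measurable rule. Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the span of all these vectors, and let $Q=I-P$. Then $\operatorname{tr}P\le n/J$. With residuals $\hat{\mathcal E}_i=\sum_jQ_{ij}Y_j$, define
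$$T_n=\frac1{\sqrt n}\sum_i\phi(Z_i)\otimes\hat{\mathcal E}_i,\qquad S_n=\|T_n\|^2=\frac1n\sum_{i,j}c(Z_i,Z_j)\langle\hat{\mathcal E}_i,\hat{\mathcal E}_j\rangle .$$

As in series estimation of partially linear models (Donald and Newey, 1994), the bias is bounded by a product of two approximation errors. Lee and Zhang (2026) use series residuals for (1.1) with vector covariates. Our task is to control these errors for functional $X$ and a data-dependent space of dimension close to $n$.

## 3. Asymptotic behavior of the estimator

### 3.1. Assumptions

Fix $a>1$ and $L\ge1$. For $1\le\theta<\infty$, let $\mathcal G_\theta$ be the class of Hilbert space-valued maps on $\mathcal X$ whose Fréchet derivatives satisfy
$$\|f^{(k)}(x)\|\le L^{k+1}(k!)^\theta e^{L\|x\|},\qquad k\ge0,\ x\in\mathcal X,$$
in multilinear operator norm. The class $\mathcal G_\infty$ requires only continuous differentiability and the bounds for $k=0,1$.

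We assume the following of the kernel.

**(A1)** The kernel $c$ is continuous and characteristic, and $c(z,z)\le1$.

The technical conditions are:

**(T1)** $\mathbb E\|\tilde g(Z)\|^2\le L$, $\mathbb E\|\mathcal E\|^4\le L$ and $\mathbb E[\|\mathcal E\|^2|X]\le L$.

**(T2)** For some orthonormal basis $(e_j)$ of $\mathcal X$, all $k\ge1$ and all $t\ge0$,
$$\mathbb P\Big(\sum_{j\ge k}\langle X,e_j\rangle^2>Lk^{-a}(k+t)\Big)\le Le^{-t}.$$

**(T3)** $m\in\mathcal G_{\theta_m}$ and $b\in\mathcal G_{\theta_b}$, where $\theta_m,\theta_b\in[1,\infty]\setminus\{\theta^*\}$.

**(T4)** The covariance operator of $V\otimes\mathcal E$ has an eigenvalue of at least $1/L$.

Condition (T2) involves no density or small ball probability. For suitable $L$, it holds for Gaussian elements with eigenvalues $O(j^{-a})$ and for every law supported on an ellipsoid $\{\sum_j j^{a-1}\langle x,e_j\rangle^2\le L\}$. Brownian motion has $a=2$.

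Continuous polynomial functionals belong to $\mathcal G_1$ for suitable $L$. So does $b$ when $c$ is Gaussian and $W$ is a bounded linear image of $X$ plus independent noise. Condition (T4) excludes a degenerate limit.

The law of $(Z,Y)$ may change with $n$, while $a,L,\theta_m,\theta_b$ stay fixed. The results are therefore uniform over the corresponding classes. Define
$$s=\frac{a-1}2,\qquad \kappa=s\big(\mathbf 1\{\theta_m<\theta^*\}+\mathbf 1\{\theta_b<\theta^*\}\big),$$
and note that $\theta^*=1+s$. Let $\mathcal N$ be a centered Gaussian element with the covariance of $V\otimes\mathcal E$.

### 3.2. Null hypothesis and fixed alternatives

**Theorem 1.** *Assume (A1) and (T1)–(T4).*

1. *For all orders, $S_n/n-\mathrm{KCMD}(Y-m(X)|Z)\to0$ in probability.*
2. *If $\kappa>1/2$, then under $\mathcal H_0$,*
$$\sup_t\big|\mathbb P(S_n\le t)-\mathbb P(\|\mathcal N\|^2\le t)\big|\to0.$$

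This is the bias-free limit in Theorem 1-(3) of Diz-Castro et al. (2025), without their density weight and centering constant. It holds with $X$ infinite-dimensional and dependent on $W$. When $a>2$ and $\theta_b<\theta^*$, one derivative of $m$ is enough.

### 3.3. Local alternative analysis

Among the laws satisfying (T1)–(T4), let $\mathcal P_0$ consist of those with $\rho=0$. For $\gamma>0$, let $\mathcal P_1$ consist of those with $\rho\ge n^{-\gamma}$ and $\|\Delta\|\ge1/L$. The minimax risk over all tests $\varphi$ is
$$\mathcal R_n(\gamma)=\inf_\varphi\Big\{\sup_{\mathcal P_0}\mathbb E\varphi+\sup_{\mathcal P_1}\mathbb E(1-\varphi)\Big\}.$$
For lower bounds we use the following setting.

**(A2)** The space $\mathcal X$ is infinite-dimensional, $\mathcal W=\mathcal Y=\mathbb R$, the kernel $c$ is Gaussian, and $L$ is a sufficiently large constant.

**Theorem 2.** *Assume (A1) and (T1)–(T4).*

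1. *Let $\kappa>1/2$. If $\sqrt n\rho$ is bounded, then*
$$\sup_t\big|\mathbb P(S_n\le t)-\mathbb P(\|\mathcal N+\sqrt n\rho\Delta\|^2\le t)\big|\to0.$$
*If $\sqrt n\rho\to\infty$ and $\|\Delta\|\ge1/L$, then $S_n\to\infty$ in probability.*
2. *If $\gamma<\min\{\kappa,1/2\}$, then $\mathcal R_n(\gamma)\to0$.*
3. *Under (A2), $\mathcal R_n(\gamma)\to1$ for every $\gamma>2\kappa/(2\kappa+1)$.*

If $\kappa<1/2$, part 3 applies to some $\gamma<1/2$. Thus the threshold in part 1 cannot be lowered by any test.

**Remark 1.** Diz-Castro et al. (2025) assume finitely many derivatives. A class that bounds only finitely many derivatives contains, after adjusting constants, a class $\mathcal G_\theta$ with $\theta>\theta^*$. By part 3 with $\kappa=0$, such bounds on $m$ and $b$ give no polynomial detection rate for functional $X$, however many derivatives they involve.

## 4. Bootstrap calibration

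The limit depends on the unknown law, so we use the following scheme.

1. Let $\hat V_i$ be the projection of $\sum_jQ_{ij}\phi(Z_j)$ onto the ball of radius 2 in $\mathcal C$.
2. Draw independent standard normal variables $r_i$ and compute $S_n^*=\|n^{-1/2}\sum_ir_i\hat V_i\otimes\hat{\mathcal E}_i\|^2$.
3. Reject $\mathcal H_0$ when $S_n$ exceeds the conditional $(1-\alpha)$-quantile of $S_n^*$.

Every step can be carried out with Gram matrices.

**Theorem 3.** *Assume (A1) and (T1)–(T4). If $\rho\to0$, then for all orders*
$$\sup_t\big|\mathbb P^*(S_n^*\le t)-\mathbb P(\|\mathcal N\|^2\le t)\big|\to0\quad\text{in probability}.$$
*If $\kappa>1/2$, the rejection probability converges to*

1. *$\alpha$ under $\mathcal H_0$;*
2. *$\mathbb P(\|\mathcal N+\Delta\|^2>q_{1-\alpha})$ when $\rho=n^{-1/2}$ and the rest of (2.1) is fixed, where $q_{1-\alpha}$ is the $(1-\alpha)$-quantile of $\|\mathcal N\|^2$;*
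3. *$1$ when $\sqrt n\rho\to\infty$ and $\|\Delta\|\ge1/L$.*

## 5. Extensions: Gaussian covariates

Consider the additional condition:

**(G)** The law of $X$ is a known centered Gaussian measure with eigenpairs $(\lambda_j,e_j)$, where $\lambda_j\asymp j^{-a}$, and $\mathbb E[\|Y\|^2|X]\le L$.

Let $\mathcal R_n^G$ be the minimax risk under this further restriction. Define
$$\kappa_G=s\left(1+\min\left\{1,\frac{\theta^*-\theta_-}{\theta_+-\theta^*}\right\}\right)\quad\text{if }\theta_-<\theta^*<\theta_+,$$
and $\kappa_G=\kappa$ otherwise.

Let $H_\beta$ be the orthonormal Hermite polynomials in the variables $\langle X,e_j\rangle/\sqrt{\lambda_j}$. Suppose $\kappa_G>0$. Take the index set $\Gamma$ of Proposition 3 below, with $N=n^{2/(2\kappa_G+1)}$ and a sufficiently small fixed $\epsilon$, and put $K_\Gamma(x,x')=\sum_{\beta\in\Gamma}H_\beta(x)H_\beta(x')$.

Use $\lceil n/J\rceil$ observations to estimate the Hermite coefficients of $m$ and $b$ on $\Gamma$ by sample means. Project the resulting series pointwise onto the balls of radii $\sqrt L$ and 1, obtaining $\hat m$ and $\hat b$. With the remaining $n_1$ observations define
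$$\begin{aligned}\frac{T_n^G}{\sqrt n}={}&\frac1{n_1}\sum_i\big\{\phi(Z_i)\otimes Y_i+\hat b(X_i)\otimes\hat m(X_i)\big\}-\int\hat b\otimes\hat m\,d\mathbb P_X\\&-\frac1{n_1(n_1-1)}\sum_{i\ne j}K_\Gamma(X_i,X_j)\,\phi(Z_i)\otimes Y_j.\end{aligned}$$
This is a second-order estimator of the kind studied by Robins et al. (2008). What is specific here is that $\Gamma$ is chosen for the two functions jointly.

**Theorem 4.** *Assume (A1), (T1)–(T4) and (G).*

1. *If $\kappa_G>1/2$, the conclusions of Theorems 1-(2), 2-(1) and 3 hold with $\|T_n^G\|^2$ in place of $S_n$ and the same bootstrap.*
2. *Under (A2), put*
$$\gamma_G=\min\left\{\frac12,\ \frac{2\kappa_G}{2\kappa_G+1}\right\}.$$
*Then $\mathcal R_n^G(\gamma)\to0$ for $\gamma<\gamma_G$, and $\mathcal R_n^G(\gamma)\to1$ for $\gamma>\gamma_G$.*

**Remark 2.** A regression function of order above $\theta^*$ cannot be estimated in $L^2$ at a uniform polynomial rate. Otherwise sample splitting would give a polynomial testing rate with $\kappa_G=0$, contradicting Theorem 4. Nevertheless, if $\theta_m+\theta_b\le a+1$, then $\kappa_G=a-1$, the same value as for two analytic functions.

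**Example 5.1.** Let $a=1.8$, $\theta_m=1$ and $\theta_b=2$. Then $\kappa_G=2/3$, so $n^{-1/2}$ alternatives are detectable under (G). In contrast $\kappa=2/5$, and over the laws allowed by (T2) no test attains an exponent above $4/9$. The proof shows that this remains true when the law of $X$ is revealed.

## 6. Conclusions and further research

The $n^{-1/2}$ theory of kernel significance tests extends to a functional conditioning covariate when $\kappa>1/2$, and cannot extend when $\kappa<1/2$. Our statistic differs from that of Diz-Castro et al. (2025), whose results for finitely smooth vector models are not special cases of ours.

The boundary cases $\kappa=1/2$ and $\theta=\theta^*$ remain open. For general laws with $0<\kappa<1/2$, Theorem 2 only places the detection exponent between $\kappa$ and $2\kappa/(2\kappa+1)$. We have not shown that the gain in Theorem 4 survives an unknown Gaussian covariance, and we have not studied finite-sample performance.

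---

# Supplementary material

## S1. Notation and an approximation result

Constants $C$ do not depend on $n$ and may change from line to line. We write $\|A\|_n^2=n^{-1}\sum_i\|A_i\|^2$ and identify a function with its vector of sample values. Coordinates are $x_j=\langle x,e_j\rangle$. Multi-indices $\beta$ have finite support, and $w^\beta=\prod_jw_j^{\beta_j}$. For $\Omega_j>1$ and $r,t>0$, summing geometric series gives
$$\#\{\beta:\Omega^\beta\le t\}\le t^r\prod_j(1-\Omega_j^{-r})^{-1}.\tag{S.1}$$

Fix $p\in(1,a)$ and put $s_p=(a-p)/2$. Given an integer $d$, let $l(j)=0$ for $j\le d$, and $l(j)=l$ for $2^{l-1}d<j\le2^ld$, $l\ge1$. Set $\tau_j=2^{l(j)}$. Then $\sum_j\tau_j^{-p}=O(d)$.

**Proposition 1.** *Assume (T2) and let $f\in\mathcal G_\theta$. Then $\|Qf\|_n=o_{\mathbb P}(1)$. If $\theta<\theta^*$, then $\|Qf\|_n=O_{\mathbb P}(n^{-s+\epsilon})$ for every $\epsilon>0$.*

For holomorphic maps, preservation of the approximation exponent is known in terms of Kolmogorov widths (Li and Zhang, 2026, sharpening Cohen and DeVore, 2016). Dyadic blocks of coordinates are a standard device in that literature. Here the function may be non-analytic, and the approximating space is prescribed by the data.

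**Proof.** *Step 1: localization.* Take $d=\lceil J/\log^2J\rceil$. For large $n$, the grid contains an $h$ with $h^2\asymp Jd^{-a-1}$. Thus
$$e^{O(d\log J)}=n^{o(1)},\qquad h\sqrt J=J^{-s+o(1)}.$$
Write $x=u+v$, where $u$ is the projection onto $\mathcal X_d=\operatorname{span}(e_1,\dots,e_d)$. Put $\|v\|_*^2=\sum_{j>d}\tau_j^{2s_p}v_j^2$.

Apply (T2) with $(k,t)=(1,2J)$ and with $(k,t)=(2^{l-1}d+1,\,2J+l)$ for $l\ge1$. The latter bounds the squared norm of block $l$ by $C2^{-l(a-1)}Jd^{-a}$. A union bound and summation over $l$ show that, with probability $1-O(1/n)$, every sample point satisfies
$$\|x\|\le C_0\sqrt J,\qquad \|v\|_*^2\le CJd^{-a}\le Ch^2d.\tag{S.2}$$
We work on this event.

Let $\mathcal K$ be the RKHS of $K_h$. Fix $y$ and write $w=x-y$. Expanding $\exp(\langle w,w'\rangle/h^2)$ shows that the functions
$$E_{y,\beta}(x)=K_h(x,y)\,\frac{w^\beta}{h^{|\beta|}\sqrt{\beta!}}$$
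form an orthonormal basis of $\mathcal K$ (cf. Steinwart et al., 2006).

*Step 2: eigenvalues.* Cover the ball of radius $C_0\sqrt J$ in $\mathcal X_d$ by $n^{o(1)}$ balls of radius $h$. For a sample point $x$, choose a center $y$ within $h$ of $u$. The numbers $E_{y,\beta}(x)^2$ are the joint probabilities of independent Poisson variables with means $w_j^2/h^2$. For $\Lambda=\{\beta:(2\tau)^\beta\le t\}$, Markov's inequality and (S.2) give
$$\sum_{\beta\notin\Lambda}E_{y,\beta}(x)^2\le t^{-2s_p}\exp\Big(\sum_j(2\tau_j)^{2s_p}\frac{w_j^2}{h^2}\Big)\le t^{-2s_p}e^{O(d)}.$$
By (S.1), $|\Lambda|\le t^pe^{O(d)}$.

Let $N=\lfloor n/J^2\rfloor$. Choose $t=n^{1/p-o(1)}$ so that the $E_{y,\beta}$, over all centers and all $\beta\in\Lambda$, span at most $N/2$ dimensions. Each $K_h(\cdot,X_i)$ has squared distance at most $n^{-2s_p/p+o(1)}$ from this span. Hence the ordered eigenvalues of $n^{-1}[K_h(X_i,X_j)]$ satisfy
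$$\sum_{l>N/2}\mu_l\le n^{-2s_p/p+o(1)},\qquad \mu_{N+1}\le n^{-1-2s_p/p+o(1)}.$$
Let $\mathcal S$ be the target space of $f$. Since $Q$ annihilates the first $N$ eigenvectors,
$$\|Qg\|_n\le n^{-1/2-s_p/p+o(1)}\|g\|\qquad\text{for all }g\in\mathcal K\otimes\mathcal S.\tag{S.3}$$

*Step 3: an approximant.* Take $k=\lfloor J\rfloor$ if $\theta<\theta^*$, and $k=1$ otherwise. Put $M_q=L^{q+1}(q!)^\theta$ and $\Pi(t)=\sum_{q<k}M_qt^q/q!$. If $\theta<\theta^*$, then $M_qt^q/q!\le L(Lk^{\theta-1}t)^q$ for $q\le k$, and $k^{\theta-1}h\sqrt J=J^{\theta-\theta^*+o(1)}\to0$. In both cases, for every constant $C$,
$$\Pi(Ch\sqrt J)=O(1),\qquad \delta_n:=M_k(Ch\sqrt J)^k/k!\to0.\tag{S.4}$$
When $\theta<\theta^*$, $\delta_n$ is smaller than every power of $1/n$.

Let $B$ be the ball of radius $C_0\sqrt J+1$ in $\mathcal X_d$. For $y\in B$, let $p_y(w)$ be the Taylor polynomial of $f(y+w)$ of degree $k-1$. For complex $w$, $\|p_y(w)\|\le n^{o(1)}\Pi(2\|w\|)$. Define $G_y$ and $G_{y,\ell}$ by
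$$G_y(w)=p_y(w)\exp\Big(\sum_{j>d}\frac{w_j^2}{2h^2}\Big),\qquad G_y\big((z^{l(j)}w_j)_j\big)=\sum_{\ell\ge0}G_{y,\ell}(w)z^\ell.$$
Each $G_{y,\ell}$ is a polynomial in $w_1,\dots,w_{2^\ell d}$, made of the monomials with $\sum_j\beta_jl(j)=\ell$. Put $\ell_0=\lfloor p^{-1}\log_2n\rfloor$, $G_y^0=\sum_{\ell\le\ell_0}G_{y,\ell}$, and
$$g(x)=(2\pi h^2)^{-d/2}\int_BK_h(x,y)\,G_y^0(x-y)\,dy.$$

*Step 4: its norm.* Let $\zeta_j$, $j\le2^{\ell_0}d$, be independent standard complex Gaussian variables, and set $\zeta'_j=\tau_j^{-p/2}\zeta_j$. Monomials in $\zeta$ are orthogonal and $\mathbb E|\zeta^\beta|^2=\beta!$. Therefore
$$\|K_h(\cdot,y)G_y^0(\cdot-y)\|^2=\sum_{\ell\le\ell_0}2^{p\ell}\,\mathbb E\|G_{y,\ell}(h\zeta')\|^2\le n\,\mathbb E\|G_y(h\zeta')\|^2.$$
Gaussian concentration gives $(\mathbb E\|\zeta'\|^q)^{1/q}\le C\sqrt J$ for $q\le4J$. By Minkowski's inequality and (S.4), $\Pi(2h\|\zeta'\|)$ is bounded in $L^4$. Since $2\tau_j^{-p}\le2^{1-p}<1$ for $j>d$, we also have
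$$\mathbb E\exp\Big(2\sum_{j>d}|\zeta'_j|^2\Big)\le\prod_{j>d}(1-2\tau_j^{-p})^{-1}=e^{O(d)}.$$
The Cauchy–Schwarz inequality now gives $\mathbb E\|G_y(h\zeta')\|^2\le n^{o(1)}$. As $h^{-d}\operatorname{vol}(B)\le n^{o(1)}$, we obtain $\|g\|\le n^{1/2+o(1)}$.

*Step 5: its error.* Let $x=u+v$ be a sample point and let $\eta\sim N(0,h^2I)$ on $\mathcal X_d$. With $y=u-\eta$ and $w=\eta+v$,
$$g(x)=\mathbb E_\eta\big[\mathbf 1\{y\in B\}\,e^{-\|v\|^2/(2h^2)}G_y^0(w)\big].$$
Cauchy's estimate on $|z|=2^{s_p}$ and (S.2) give
$$\|G_{y,\ell}(w)\|\le2^{-s_p\ell}\,n^{o(1)}\,\Pi(2\|\eta\|+2\|v\|_*).$$
The $L^q$ norms of $\|\eta\|+\|v\|_*$ are at most $Ch\sqrt J$ for $q\le4J$. Replacing $G_y^0$ by $G_y$ thus changes $g(x)$ by at most $n^{-s_p/p+o(1)}$, and turns the integrand into $\mathbf 1\{y\in B\}p_y(w)$.

Taylor's theorem bounds $\mathbb E_\eta\|f(x)-p_y(w)\|$ by $Ce^{L\|x\|}\delta_n$. Moreover, $\mathbb P(y\notin B)\le\mathbb P(\|\eta\|>1)\le e^{-1/(8h^2)}$ for large $n$, which is smaller than every power of $1/n$. By (T2), $\|e^{L\|X\|}\|_n=O_{\mathbb P}(1)$. Together with (S.3), these bounds give
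$$\|Qf\|_n\le\|f-g\|_n+\|Qg\|_n=O_{\mathbb P}\big(\delta_n+n^{-s_p/p+o(1)}\big).$$
Finally, $s_p/p\to s$ as $p\downarrow1$. ∎

## S2. Proofs of Theorems 1, 2-(1), 2-(2) and 3

Put $\xi_i=V_i\otimes\mathcal E_i$. Note that $\|V\|\le2$, $\mathbb E[\|V\|^2|X]\le1$, $\mathbb E\xi_i=0$ and $\mathbb E\|\xi_i\|^4\le16L$.

**Proposition 2.** *Under (A1) and (T1)–(T3),*
$$T_n=\frac1{\sqrt n}\sum_i\xi_i+\sqrt n\rho\,(\Delta+o_{\mathbb P}(1))+o_{\mathbb P}(1)+B_n,\qquad \|B_n\|\le\sqrt n\,\|Qb\|_n\|Qm\|_n.\tag{S.5}$$

**Proof.** Write $[A,A']=n^{-1/2}\sum_iA_i\otimes A'_i$ and $R=Qb-PV$, so that $Q\phi=V+R$. Since $Q$ is a symmetric projection,
$$T_n=[V,\mathcal E]+[R,\mathcal E]+\rho[V+R,\tilde g]+[V,Qm]+[Qb,Qm].$$
The last term is $B_n$.

Given $X_1,\dots,X_n$, the mean of $\|PV\|_n^2$ is at most $\operatorname{tr}P/n\le1/J$. By Proposition 1, $\|R\|_n=o_{\mathbb P}(1)$. The Chebyshev and Cauchy–Schwarz inequalities then give $[V+R,\tilde g]=\sqrt n(\Delta+o_{\mathbb P}(1))$. The conditional second moment of $[V,Qm]$ is at most $\|Qm\|_n^2=o_{\mathbb P}(1)$.

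The summands of $[R,\mathcal E]$ are independent and centered given $Z_1,\dots,Z_n$. Split $R_i=(Qb)_i-P_{ii}V_i-\sum_{j\ne i}P_{ij}V_j$. Given the $X$'s, the last sum is independent of $\mathcal E_i$, so
$$\mathbb E\big[\|[R,\mathcal E]\|^2\,\big|\,X_1,\dots,X_n\big]\le3L\big(\|Qb\|_n^2+4\operatorname{tr}P/n\big)=o_{\mathbb P}(1).\qquad∎$$

**Proof of Theorems 1, 2-(1) and 2-(2).** Proposition 1 shows that $B_n/\sqrt n$ is both $o_{\mathbb P}(1)$ and $O_{\mathbb P}(n^{-\kappa+\epsilon})$. This proves Theorem 1-(1). It also proves Theorem 2-(2), using the test that rejects when $\|T_n\|>n^{1/2-\gamma}/(2L)$.

If $\kappa>1/2$, then $B_n=o_{\mathbb P}(1)$, and the divergence in Theorem 2-(1) follows from (S.5). Now let $\mu=\sqrt n\rho\Delta$ be bounded. Conditioning on all but the leading principal coordinate of $\mathcal N$ and using (T4),
$$\sup_t\mathbb P(t\le\|\mathcal N+\mu\|^2\le t+\delta)\le C\sqrt\delta.\tag{S.6}$$
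Let $\psi$ be smooth and monotone, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. For fixed $\delta$ and bounded $t$, the map $x\mapsto\psi((\|x+\mu\|^2-t)/\delta)$ has a uniformly bounded third derivative. Replace the $\xi_i$ one at a time by independent copies of $\mathcal N$. By Taylor's theorem, the expectation of this map at $n^{-1/2}\sum_i\xi_i$ changes by $O(n^{-1/2})$ in total.

Large $t$ is handled by Markov's inequality. Letting $\delta\downarrow0$, (S.6) gives convergence in Kolmogorov distance and absorbs the remainders in (S.5). The case $\mu=0$ is Theorem 1-(2). ∎

**Proof of Theorem 3.** Let $\hat\xi_i=\hat V_i\otimes\hat{\mathcal E}_i$. We have $\|\hat V_i-V_i\|\le\min\{4,\|R_i\|\}$ and $\hat{\mathcal E}-\mathcal E=Qm+\rho Q\tilde g-P\mathcal E$, with $\mathbb E\|P\mathcal E\|_n^2\le L/J$. Hence
$$\|\hat\xi-\xi\|_n^2\le8\|\hat{\mathcal E}-\mathcal E\|_n^2+8\|R\|_n\Big(\frac1n\sum_i\|\mathcal E_i\|^4\Big)^{1/2}=o_{\mathbb P}(1)+O_{\mathbb P}(\rho^2).$$
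In particular $\mathbb E^*S_n^*=\|\hat\xi\|_n^2=O_{\mathbb P}(1)$. The critical value is therefore bounded in probability, which proves part 3.

If $\rho\to0$, replacing $\hat\xi$ by $\xi$ changes the bootstrap sum by $o_{\mathbb P}(1)$ in conditional mean square. The new sum is Gaussian with covariance $\Sigma_n=n^{-1}\sum_i\xi_i\otimes\xi_i$. Let $\Sigma=\mathbb E\Sigma_n$. Represent its squared norm and $\|\mathcal N\|^2$ as sums of the same independent $\chi_1^2$ variables, weighted by the ordered eigenvalues of $\Sigma_n$ and $\Sigma$. By the Hoffman–Wielandt inequality, the difference has conditional second moment at most
$$2\|\Sigma_n-\Sigma\|_{\rm HS}^2+(\operatorname{tr}\Sigma_n-\operatorname{tr}\Sigma)^2=O_{\mathbb P}(1/n).$$
With (S.6), this proves the first assertion.

For each small $\delta>0$, the critical value thus lies between $q_{1-\alpha-\delta}$ and $q_{1-\alpha+\delta}$ with probability tending to one. Part 1 follows from Theorem 1. In part 2 the distribution function of $\|\mathcal N\|^2$ is fixed and strictly increasing on $(0,\infty)$. The critical value then converges to $q_{1-\alpha}$, and Theorem 2-(1) applies. ∎

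## S3. Upper bounds in Theorem 4

Write $f_\beta=\mathbb E[f(X)H_\beta(X)]$ and $f_\Gamma=\sum_{\beta\in\Gamma}f_\beta H_\beta$.

**Proposition 3.** *Assume (G), $\kappa_G>0$ and $\epsilon>0$. For large $N$ there is a set $\Gamma$ with $|\Gamma|\le N$ such that, uniformly under (T3),*
$$\sum_{\beta\notin\Gamma}\|b_\beta\|\,\|m_\beta\|\le N^{-\kappa_G+\epsilon},\qquad \|m-m_\Gamma\|_{L^2}+\|b-b_\Gamma\|_{L^2}\to0.$$

**Proof.** Let $f\in\mathcal G_\theta$ and $|\beta'|=k$, with $k\le1$ if $\theta=\infty$. Apply Cauchy's estimate to the polynomial $f^{(k)}(x)[z,\dots,z]/k!$ on the torus $|z_j|^2=\beta'_j$. It gives
$$\|\partial^{\beta'}f(x)\|^2\le\beta'!\,(4e)^k\,\|f^{(k)}(x)\|^2/k!.$$
Gaussian integration by parts and Parseval's identity then yield, for some $C_1\ge1$,
$$\sum_\beta\binom\beta{\beta'}\|f_\beta\|^2=\frac{\lambda^{\beta'}}{\beta'!}\,\mathbb E\|\partial^{\beta'}f(X)\|^2\le C_1^{k+1}(k!)^{2\theta-1}\prod_jj^{-a\beta'_j}.\tag{S.7}$$

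Let $t\to\infty$, $K=\lceil4\log t\rceil$ and $d=\lceil K/\log^2K\rceil$. Define
$$\omega_j(\theta)=\frac{j^a\tau_j^{-p}}{2C_1K^{2\theta-1}}\quad(\theta<\infty),\qquad\omega_j(\infty)=0.$$
We claim that, for every $\beta$,
$$\sum_{|\beta'|\le K}\binom\beta{\beta'}\omega^{\beta'}\ge\tfrac12\min\{(1+\omega)^\beta,t^2\}.\tag{S.8}$$
Choose $r\in[0,1]$ so that $(1+r\omega)^\beta$ equals this minimum. The numbers $\binom\beta{\beta'}(r\omega)^{\beta'}/(1+r\omega)^\beta$ define a product of binomial laws for $\beta'$. Under it, $|\beta'|$ has mean at most $\sum_j\beta_j\log(1+r\omega_j)\le K/2$. Markov's inequality proves (S.8).

Multiply (S.7) by $\omega^{\beta'}$ and sum over $|\beta'|\le K$. By (S.8),
$$\sum_\beta\min\{(1+\omega)^\beta,t^2\}\,\|f_\beta\|^2\le2C_1\prod_j(1-\tau_j^{-p}/2)^{-1}=t^{o(1)}.$$
Now set
$$\Omega_j=(1+\omega_j(\theta_m))(1+\omega_j(\theta_b)),\qquad\Gamma=\{\beta:\Omega^\beta\le t^2\}.$$
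Outside $\Gamma$, the product of the minima associated with $m$ and $b$ is at least $t^2$. The Cauchy–Schwarz inequality gives
$$\sum_{\beta\notin\Gamma}\|b_\beta\|\,\|m_\beta\|\le t^{-1+o(1)}.$$

To count $\Gamma$, choose $\vartheta\in[0,1]$ with $\vartheta(\theta_+-\theta^*)<\theta^*-\theta_-$, taking $\vartheta=0$ if $\theta_+=\infty$. For $j>d$ we have $j>d\tau_j/2$, so for finite $\theta$,
$$\omega_j(\theta)\ge K^{2(\theta^*-\theta)-o(1)}\tau_j^{2s_p}.$$
Since $1+x\ge x^\vartheta$, it follows for large $t$ that $\Omega_j\ge\tau_j^{2s_p(1+\vartheta)}$ when $j>d$. For $j\le d$, $\Omega_j\ge1+K^{-2\theta_-}$. Put $\kappa'=s_p(1+\vartheta)/p$. Then (S.1), with exponent $1/(2\kappa')$, gives
$$|\Gamma|\le t^{1/\kappa'}e^{O(d\log K)}=t^{1/\kappa'+o(1)}.$$
We may thus take $t=N^{\kappa'-o(1)}$. As $\kappa'$ can be chosen arbitrarily close to $\kappa_G$, the first bound follows.

Finally, (S.7) with $k=1$ gives $\sum_\beta\beta_j\|f_\beta\|^2\le Cj^{-a}$. The indices with $|\beta|>q$, or with $\beta_j>0$ for some $j>q$, therefore carry squared mass $O(q^{-1}+q^{1-a})$. The other indices are finite in number and eventually belong to $\Gamma$, because $\Omega_j\le(1+j^a)^2$. ∎

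**Proof of the upper bounds.** Condition on $\hat m$ and $\hat b$. The mean of $T_n^G/\sqrt n$ is
$$\rho\Delta+\sum_{\beta\notin\Gamma}b_\beta\otimes m_\beta.$$
In its Hoeffding decomposition, the degenerate part has second moment at most
$$Cn^{-2}\,\mathbb E[K_\Gamma(X_1,X_2)^2\|Y_2\|^2]\le CLN/n^2.$$
The linear part is the centered sample mean of
$$\phi(Z)\otimes Y-\phi(Z)\otimes m_\Gamma(X)-b_\Gamma(X)\otimes Y+\hat b(X)\otimes\hat m(X),\tag{S.9}$$
which is bounded in $L^2$ by (G). Therefore
$$T_n^G/\sqrt n=\rho\Delta+O_{\mathbb P}\big(n^{-1/2}+\sqrt N/n+N^{-\kappa_G+\epsilon}\big).$$
Thresholding as in Theorem 2-(2) proves $\mathcal R_n^G(\gamma)\to0$ for $\gamma<\gamma_G$.

If $\kappa_G>1/2$, the last two errors are $o(n^{-1/2})$ for small $\epsilon$. Also $NJ/n\to0$, so the bounded estimators $\hat m,\hat b$ are consistent in $L^2$. Expression (S.9) then differs from $V\otimes(\mathcal E+\rho\tilde g)$ by $o_{\mathbb P}(1)$ in conditional $L^2$. Hence $T_n^G$ satisfies (S.5) with $B_n=0$, and the arguments of Section S2 prove part 1. ∎

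## S4. Lower bounds in Theorems 2 and 4

We compare two mixtures, as in Robins et al. (2009). Infinite orders may be replaced by large finite ones: this shrinks the classes, leaves $\kappa$ unchanged, and changes $\kappa_G$ arbitrarily little. Every law of $X$ used below satisfies (T2) with a constant independent of $n$ and $L$.

The *tube of width $t$* is the set $\{\|\operatorname{Im}z\|\le t\}$ in the complexification of $\mathcal X$. A dot denotes the bilinear product, and $X'$ is an independent copy of $X$.

**Lemma 1.** *Let $\kappa'>0$, let $N=n^{2/(2\kappa'+1)+o(1)}$, and let $\Xi$ be standard Gaussian in $\mathbb R^N$. For $i\in\{m,b\}$, let $\Psi_i:\mathcal X\to\mathbb R^N$ have an entire extension. Put $F_i=\Xi\cdot\Psi_i$ and $k(x,x')=\Psi_b(x)\cdot\Psi_m(x')$. Suppose that:*

1. *$k(X,X)\to1$ in $L^2$, and $\mathbb E\,k(X,X')^2\le N^{-1+o(1)}$.*
2. *There are $\eta>0$ and numbers $A_i\ge\sup_{\mathcal X}\|\Psi_i\|$ with $A_mA_b\le N^{\kappa'+o(1)}$ such that, with probability tending to one, $|F_i|\le A_i$ on the tube of width $t_i=J^{1-\theta_i+\eta}$.*

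*Then, under (A2) and with this law of $X$, the minimax risk tends to one for every $\gamma>2\kappa'/(2\kappa'+1)$.*

**Proof.** Let $\delta=e^{-J/\log J}$ and $\rho=n^{-\gamma}$. For large $n$ we can choose $0<\varrho_i\le\delta/A_i$ with $\varrho_m\varrho_b=\rho$. Set
$$W=\operatorname{sign}(\varrho_bF_b(X)+\varepsilon_1),\qquad Y=\operatorname{sign}(\varrho_mF_m(X)+\varepsilon_2).$$
In the null mixture, $\varepsilon_1,\varepsilon_2$ are independent standard normal variables. In the alternative mixture, $F_m$ uses an independent copy of $\Xi$, and $(\varepsilon_1,\varepsilon_2)$ is standard bivariate normal given $X$, with correlation $\rho k(X,X)$. This correlation is at most $\delta^2$ in absolute value.

We first check membership in the classes, on the event in condition 2. Let $\Phi$ be the normal distribution function. The conditional means of $W$ and $Y$ given $X$ are $f_b$ and $f_m$, where $f_i=2\Phi(\varrho_iF_i)-1$. Each is holomorphic and bounded by $\delta$ on its tube. Cauchy's estimate and polarization give
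$$\|f_i^{(q)}\|\le\delta\,q!\,(e/t_i)^q\le(q!)^{\theta_i}$$
for all $q$ and large $n$. For $\theta_i=1$ this holds because $t_i\to\infty$. For $\theta_i>1$ it holds because
$$\sup_q\frac{(e/t_i)^q}{(q!)^{\theta_i-1}}\le\exp\big\{(\theta_i-1)(e/t_i)^{1/(\theta_i-1)}\big\}=\exp\{o(J/\log J)\}.$$

For $w=\pm1$, the Gaussian feature map factors as $\phi(x,w)=\phi_0(x)\otimes(\psi_0+w\psi_1)$, with $\psi_1\ne0$ and $\|\phi_0^{(q)}\|\le C^q\sqrt{q!}$. Thus $b=\phi_0\otimes(\psi_0+f_b\psi_1)$, and Leibniz's rule gives (T3).

The null laws satisfy $\mathcal H_0$. Under the alternative laws, differentiating the bivariate normal distribution function with respect to its correlation gives, uniformly in $X$,
$$\operatorname{Cov}(W,Y|X)=(2/\pi+o(1))\,\rho\,k(X,X).$$
Since $W$ is binary,
$$\rho\tilde g=\operatorname{Cov}(W,Y|X)\frac{W-f_b}{1-f_b^2},\qquad \rho\Delta=\mathbb E[\operatorname{Cov}(W,Y|X)\phi_0(X)]\otimes\psi_1.$$
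Condition 1 gives (T1). Pairing $\Delta$ with $\phi_0(0)\otimes\psi_1$ shows that $\|\Delta\|\ge1/L$ for large $L$. The same direction gives (T4) in both mixtures, because $|W-f_b|$ and $|\mathcal E|$ exceed $1/2$.

It remains to compare the mixtures. Given $X_1,\dots,X_n$, the $2n$ variables inside the signs are centered Gaussian in both. Their covariance matrices $\Sigma_0,\Sigma_1$ dominate $I/2$ and differ only by the entries $\rho k(X_i,X_j)$, $i\ne j$. The symmetrized Kullback–Leibler divergence is
$$\tfrac12\operatorname{tr}\{(\Sigma_0-\Sigma_1)\Sigma_1^{-1}(\Sigma_0-\Sigma_1)\Sigma_0^{-1}\}\le2\|\Sigma_0-\Sigma_1\|_{\rm HS}^2.$$
By Pinsker's inequality, the total variation distance between the mixtures is at most $C\rho nN^{-1/2+o(1)}\to0$. Conditioning the priors on the event in condition 2 changes it by $o(1)$. ∎

We now construct the maps $\Psi_i$. For a standard Gaussian tensor $\Xi\in(\mathbb R^M)^{\otimes q}$ with $qM\to\infty$, with probability tending to one,
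$$|\Xi\cdot(u_1\otimes\dots\otimes u_q)|\le Cq\sqrt M\prod_l\|u_l\|\qquad\text{for all }u_l\in\mathbb C^M.\tag{S.10}$$
Indeed, the supremum over unit vectors is at most twice the maximum over a product of $1/(2q)$-nets. This product has at most $(5q)^{2qM}$ points, and a Gaussian union bound applies.

Under (G), put $d=qM$ and split the first $d$ coordinates into $q$ groups of size $M$. Let $u_l(x)$ have entries $x_j/\sqrt{M\lambda_j}$ for $j$ in group $l$. The $u_l(X)$ are independent $N(0,I/M)$ vectors, and
$$\sum_l\|\operatorname{Im}u_l(z)\|^2\le Cqd^{2s}\|\operatorname{Im}z\|^2.\tag{S.11}$$
We take $N=M^q$ and $\Psi=\bigotimes_lu_l\,\chi(u_l\cdot u_l)$, where $\chi$ is one of
$$\chi_1(S)=1-(1-e^{-\epsilon S})^r,\qquad\chi_2(S)=\int_0^Be^{-tS}\,dt.$$
Here $r$ is a fixed positive integer, $0<\epsilon\le1$ and $B\ge1$. For complex $u$ and $t>0$,
$$\|u\|\,|e^{-t\,u\cdot u}|\le t^{-1/2}e^{2t\|\operatorname{Im}u\|^2}.$$
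Expand $\chi_1$ by the binomial formula, or integrate in $t$ for $\chi_2$. Then (S.10) and (S.11) give the following bounds for both $|\Xi\cdot\Psi|$ and $\|\Psi\|$.

| Profile | Tube width | Bound $A$ |
|---|---|---|
| $\chi_1$ | $\epsilon^{-1/2}d^{-s}$ | $Cq\sqrt M\,(C/\epsilon)^{q/2}$ |
| $\chi_2$ | $B^{-1/2}d^{-s}$ | $Cq\sqrt M\,(CB)^{q/2}$ |

Write $U_l=\|u_l(X)\|^2$. Note that $\mathbb E(u_l(X)\cdot u_l(X'))^2=1/M$, and that $0\le\chi_1\le1$ and $0\le\chi_2\le B$ on $[0,\infty)$. In each construction the remaining integer, $M$ or $q$, is chosen to give $N$ the size required by Lemma 1.

*Construction 1: any orders.* Fix $q$. Use $\chi_1$ for both functions, with $r=1$ and $\epsilon=d^{-2s}J^{-2}$. The tubes have width $J$, and $A_mA_b=N^{2s+1/q+o(1)}$. Also
$$k(X,X)=\prod_lU_le^{-2\epsilon U_l}\to1\ \text{ in }L^2,\qquad\mathbb E\,k(X,X')^2\le1/N.$$
Lemma 1 applies with $\kappa'=2s+1/q$.

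*Construction 2: $\theta_+>\theta^*$.* Choose $\mu,\nu>0$ with
$$s\mu<\theta_+-\theta^*,\qquad\nu>s\mu+\theta^*-\theta_-.\tag{S.12}$$
Take $M=\lceil J^\mu\rceil$, so that $q\asymp J/\log J$ and $d=J^{1+\mu+o(1)}$. For the function of order $\theta_+$, use $\chi_2$ with $B=4\log J$. For the other, use $\chi_1$ with $\epsilon=J^{-2\nu}$ and $r>1/\nu$.

The tube widths are $J^{-s(1+\mu)+o(1)}$ and $J^{\nu-s(1+\mu)+o(1)}$, which suffice by (S.12). Since $q\log B=o(J)$, the bounds $A$ are $N^{o(1)}$ and $N^{\nu/\mu+o(1)}$. Moreover,
$$\mathbb E\,k(X,X')^2\le B^{2q}/N=N^{-1+o(1)}.$$
The diagonal $k(X,X)=\prod_l(1-e^{-BU_l})\chi_1(U_l)$ lies in $[0,1]$, and
$$\mathbb E[1-k(X,X)]\le q\big\{(1+2B/M)^{-M/2}+\epsilon^r\,\mathbb EU_1^r\big\}=O(q/J^2)\to0.$$
Lemma 1 applies with $\kappa'=\nu/\mu$. If $\theta_-<\theta^*$, the infimum of $\nu/\mu$ under (S.12) is $s+s(\theta^*-\theta_-)/(\theta_+-\theta^*)$. If $\theta_->\theta^*$, it is zero.

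**Proof of the lower bound in Theorem 4-(2).** Constructions 1 and 2 allow $\kappa'$ to approach $\kappa_G$ in every case. This covers $\gamma>2\kappa_G/(2\kappa_G+1)$.

For $\gamma>1/2$, take $(W,Y)$ to be a pair of uniform signs independent of $X$, with $\mathbb E[WY]$ equal to $0$ or to $n^{-\gamma}$. The Kullback–Leibler divergence between the two sample laws is $O(n^{1-2\gamma})\to0$. ∎

**Proof of Theorem 2-(3).** Gaussian laws satisfy (T2), and $\kappa=\kappa_G$ unless $\theta_-<\theta^*<\theta_+$. Only that case remains, and in it $\kappa=s$. We use a law of $X$ that encodes the same label twice.

Fix $q$, let $M$ be a power of two, and put $N=M^q$, $d=qM$ and $d_0=\log_2N$. Draw $I=(i_1,\dots,i_q)$ uniformly from $\{0,\dots,M-1\}^q$. The coordinates of $X$ are as follows:

- The first $d_0$ are the binary digits of $I$, multiplied by $d_0^{-a/2}$.
- The next $d$ form the indicator vectors of $i_1,\dots,i_q$, multiplied by $q^{-1/2}d^{-s}$.
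- All others are zero.

The two blocks have squared norms at most $d_0^{1-a}$ and $d^{1-a}$. Hence (T2) holds for large $n$, with constant $2^a$.

For the function of order $\theta_-$, let $u_l(x)$ be $\sqrt q\,d^s$ times the $l$th group of the second block, and use the profile of Construction 1. Inequality (S.11) still holds, so the tube has width $J$ and $A=N^{s+1/(2q)+o(1)}$. At $X$ this map equals $e^{-q\epsilon}\mathbf e_I$, where $\mathbf e_I$ is a standard basis vector of $\mathbb R^N$.

For the function of order $\theta_+$, identify $\mathbb R^N$ with $(\mathbb R^2)^{\otimes d_0}$ through binary digits, and take
$$\Psi(x)=\bigotimes_{j\le d_0}(\cos y_j,\sin y_j),\qquad y_j=\tfrac\pi2\,d_0^{a/2}x_j.$$
Then $\Psi(X)=\mathbf e_I$. Choose $0<\eta<\min\{1,\theta_+-\theta^*\}/2$. Since $|\cos y|^2+|\sin y|^2\le e^{2(\operatorname{Im}y)^2}$, inequality (S.10) for this tensor shape gives
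$$A=Cd_0\exp(CJ^{1-2\eta})=N^{o(1)}$$
on the tube of width $J^{-s-\eta}\ge J^{1-\theta_++\eta}$.

Finally, $k(X,X')=e^{-q\epsilon}\mathbf 1\{I=I'\}$, so condition 1 of Lemma 1 holds. The lemma applies with $\kappa'=s+1/(2q)$, and $q$ is arbitrary. ∎
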